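# $C_p$ along the entire path: the lasso and the Dantzig selector on arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Summary.** Path algorithms deliver every lasso or Dantzig selector fit. A classical way to choose one is to minimize $C_p$, counting non-zero coefficients as degrees of freedom. We study the prediction loss of this rule for a fixed design and Gaussian errors of known variance. For the lasso it works on every design matrix: with high probability the selected loss is at most $1+\delta$ times the smallest loss on the entire path, plus a remainder that is polylogarithmic in the number of predictors. No sparsity or eigenvalue condition is needed, and the signal-to-noise ratio enters only through an iterated logarithm. For the Dantzig selector we prove a similar inequality, in which the remainder contains the logarithm of the size of a grid or of the expected number of break points. Some such term is necessary: on certain designs, with probability at least 0.9, the Dantzig selector path contains a consistent fit but $C_p$ selects an inconsistent one. The positive results rest on an exact exponential form of Stein's identity that the two estimators share.

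*Keywords*: $C_p$; Dantzig selector; DASSO; Degrees of freedom; Lasso; Oracle inequality

## 1. Introduction

Suppose that we observe

$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n), \tag{1}$$

where $X=(x_1,\ldots,x_p)$ is a fixed $n\times p$ matrix with $p\ge3$, and write $\mu=X\beta$. The lasso (Tibshirani, 1996) minimizes

$$\tfrac12\|Y-Xb\|^2+\lambda\|b\|_1, \tag{2}$$

and the Dantzig selector (Candes and Tao, 2007) solves

$$\min\|b\|_1\qquad\text{subject to }\|X^{\mathrm T}(Y-Xb)\|_\infty\le\lambda. \tag{3}$$

The LARS algorithm of Efron *et al.* (2004) computes the lasso for all $\lambda$. James *et al.* (2009) did the same for the Dantzig selector with their DASSO algorithm. They found its paths to be rougher, and they raised the concern that this might matter when $\lambda$ is chosen from the data.

Once a path $\hat\beta(\lambda)$ has been computed, a point on it must be selected. Let $k(\lambda)$ be the number of non-zero coefficients. Define the loss and the criterion of Mallows (1973) by

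$$H(\lambda)=\|X\hat\beta(\lambda)-\mu\|^2,\qquad C_p(\lambda)=\|Y-X\hat\beta(\lambda)\|^2+2\sigma^2k(\lambda).$$

Efron *et al.* (2004) and Zou *et al.* (2007) proposed minimizing $C_p$ along the path, which costs almost nothing. The usual justification is that, for the lasso at a fixed $\lambda$, $C_p-n\sigma^2$ is the unbiased risk estimate of Stein (1981); see also Tibshirani and Taylor (2012) and Dossal *et al.* (2013). Unbiasedness does not control the minimizer. A path may have exponentially many break points (Mairal and Yu, 2012), and one brief dip in $k(\lambda)$ is enough to attract the minimum.

Optimality of $C_p$ is classical for suitable families of linear estimators (Li, 1987; Kneip, 1994). Much less is available for the lasso. Donoho and Johnstone (1995) treated orthogonal designs, with an additive error of $n^{1/2}$ times a power of $\log n$. Miolane and Montanari (2021) treated designs with independent Gaussian entries, with $n$ proportional to $p$ and $\lambda$ in a compact interval. For general designs the closest result is that of Bellec and Zhang (2021). It covers finitely many Lipschitz estimators, with a remainder that grows as a power of their number. Tibshirani and Rosset (2019) studied the general problem of the optimism that is created by minimizing an unbiased risk estimate.

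Other tuning rules have guarantees of a different kind. The rule of Baraud *et al.* (2014) applies to whole paths, but it is compared with the loss plus a penalty of order $\sigma^2k\log p$. Chetverikov *et al.* (2021) obtained nearly optimal rates for cross-validation, assuming sparsity and a well-conditioned random design.

Our main result is that $C_p$ nearly attains the smallest loss on the entire lasso path, whatever the design. We also show that the corresponding statement for the Dantzig selector is false, but that it becomes true on a grid of moderate size or when the expected number of break points is moderate. To our knowledge neither estimator has had such a guarantee for general designs.

Section 2 gives an identity that is common to the two estimators. Section 3 treats the lasso, Section 4 treats the Dantzig selector and Section 5 is a discussion. Proofs are in the appendices. Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

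## 2. An identity for both estimators

### 2.1. Patterns

We do not assume that the columns of $X$ are standardized or in general position. If problem (2) or (3) has several solutions, $\hat\beta(\lambda)$ denotes the lexicographically smallest. At $\lambda=0$ both estimates are defined by problem (3).

Let $\lambda>0$ and $\|X^{\mathrm T}r\|_\infty\le\lambda$. The *pattern* of a pair $(r,b)$ is $(a,s)$, where $s=\operatorname{sgn}(b)$, $a_j=\pm1$ if $x_j^{\mathrm T}r=\pm\lambda$ and $a_j=0$ otherwise. The supports of $a$ and $s$ are the sets $\mathcal A$ and $\mathcal B$ that DASSO updates.

**Lemma 1.** For either method, whether $b$ is the estimate for the response $r+Xb$ depends only on the pattern of $(r,b)$. When $\lambda=0$ and $X^{\mathrm T}r=0$, it depends only on $s$. The selected columns are linearly independent, and $\hat\beta(\lambda)$ is continuous on $[0,\infty)$.

Thus $k(\lambda)$ is lower semicontinuous. Since $\hat\beta(\lambda)=0$ for large $\lambda$, both $H$ and $C_p$ attain their minima. We write $\hat\lambda$ for any minimizer of $C_p$.

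### 2.2. The identity

Put $q(\lambda)=\varepsilon^{\mathrm T}\{X\hat\beta(\lambda)-\mu\}$. Then

$$C_p(\lambda)-H(\lambda)-\|\varepsilon\|^2=2\{\sigma^2k(\lambda)-q(\lambda)\}, \tag{4}$$

so the accuracy of $C_p$ is determined by the difference between $\sigma^2k$ and $q$.

**Theorem 1.** Under model (1), for either method, every $X$ and $\beta$, every fixed $\lambda\ge0$ and every $t>-1$,

$$E\left[(1+t)^{k(\lambda)}\exp\left\{-\frac{t\,q(\lambda)}{\sigma^2}-\frac{t^2H(\lambda)}{2\sigma^2}\right\}\right]=1.$$

Differentiation at $t=0$ gives $E(q)=\sigma^2E(k)$. This is the known degrees-of-freedom formula for the lasso, and it holds for the Dantzig selector as well. The full identity also gives exponential tails. Fix $0<\tau\le\frac12$, apply Markov's inequality with $t=\pm\tau$ and use $\log(1+t)\ge t-t^2$. With probability at least $1-2e^{-x}$,

$$|k-q/\sigma^2|\le\tau(k+H/\sigma^2)+x/\tau. \tag{5}$$

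The DASSO formulae explain why roughness plays no part here. Generically, the derivative of the Dantzig selector fit with respect to $Y$ is $X_{\mathcal B}(X_{\mathcal A}^{\mathrm T}X_{\mathcal B})^{-1}X_{\mathcal A}^{\mathrm T}$. This oblique projection can have a very large norm, but its eigenvalues are 0 and 1, and only the eigenvalues enter a determinant.

The proof is a Gaussian change of variables of the kind that was studied by Ramer (1974). For orthogonal projections onto cones, related identities are the Steiner formulae of McCoy and Tropp (2014).

## 3. The lasso

### 3.1. Non-asymptotic bounds on the entire path

**Theorem 2.** Assume model (1), with arbitrary $X$ and $\beta$. For $0<\alpha\le\frac12$ and $1/p\le\delta\le1$, put

$$\ell=\log\left\{\frac p\alpha\log\left(e+\frac{\|\mu\|}{\sigma}\right)\right\},\qquad \Delta=\frac{C\sigma^2}{\delta}\,\ell\,\log p\,\log^2\left(\frac{2\log p}{\delta}\right).$$

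With probability at least $1-\alpha$ the lasso satisfies

$$\big|C_p(\lambda)-H(\lambda)-\|\varepsilon\|^2\big|\le\tfrac13\{\delta H(\lambda)+\Delta\} \tag{6}$$

simultaneously for all $\lambda\ge0$, and hence

$$H(\hat\lambda)\le(1+\delta)\min_\lambda H(\lambda)+\Delta. \tag{7}$$

The benchmark is the best fit for the data at hand. Thus any prediction bound for the lasso, under any tuning rule, passes to $C_p$ up to the factor $1+\delta$ and the remainder.

Inequality (5) handles a grid. The difficulty lies between grid points, where an ill-conditioned design can change its model many times while the fit hardly moves. We show that two fits within a small distance $\rho\sigma$ of each other come from models whose spans differ appreciably in only about $k\log p/\log(1/\rho)$ directions. We also prove a version of inequality (5) for increments, in which that number replaces $k$ as the variance. Resolving the path at scale $\rho$ costs about $\log(1/\rho)$ in a union bound. The two logarithms cancel, so each scale contributes a fluctuation of order $(k\log p)^{1/2}$.

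### 3.2. Consequences and sharpness

**Corollary 1.** Consider any sequence of models (1) with $p\to\infty$ and $\|\mu\|\le\sigma e^p$. For each fixed $\delta\in(0,1]$ the lasso satisfies

$$E\{H(\hat\lambda)\}\le(1+\delta)E\{\min_\lambda H(\lambda)\}+O\{\sigma^2(\log p\,\log\log p)^2\}.$$

If $\min_\lambda H(\lambda)/\{\sigma^2(\log p\,\log\log p)^2\}\to\infty$ in probability, then $H(\hat\lambda)/\min_\lambda H(\lambda)\to1$ in probability.

For $\alpha=1/p$ and fixed $\delta$, the remainder in theorem 2 has this same order. The next result shows that at most the factor $(\log\log p)^2$ could be removed at that confidence level.

**Proposition 1.** Let $X=I_p$ and $\beta=0$, so that $\min_\lambda H(\lambda)=0$. For all large $p$, $H(\hat\lambda)\ge c\sigma^2\log^2p$ with probability greater than $1/p$.

### 3.3. Unknown variance

If very large models are excluded, $\sigma$ need not be known.

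**Corollary 2.** In the setting of theorem 2, let $1/p\le\delta\le c$ and $\Lambda_\delta=\{\lambda:k(\lambda)\le\delta n/\log p\}$. Let $\tilde\lambda$ minimize the generalized cross-validation score $\|Y-X\hat\beta(\lambda)\|^2/\{1-k(\lambda)/n\}^2$ over $\Lambda_\delta$. With probability at least $1-2\alpha$,

$$H(\tilde\lambda)\le(1+C\delta)\min_{\lambda\in\Lambda_\delta}H(\lambda)+C\Delta.$$

## 4. The Dantzig selector

### 4.1. Conditions for optimality

Let $L(y)$ be the number of break points for the response $y$, i.e. the number of values $\lambda>0$ at which the pattern is not locally constant. When solutions are unique and the one at a time condition of James *et al.* (2009) holds, these are the points at which DASSO starts a step.

**Theorem 3.** Assume model (1), with arbitrary $X$ and $\beta$. Let $0<\alpha\le\frac12$ and $0<\delta\le1$, and put

$$\Delta=C\sigma^2\delta^{-1}\log p\,\log(2N/\alpha),$$

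with $N$ as specified below. For the Dantzig selector, and also for the lasso, each of the following statements holds with probability at least $1-\alpha$.

(a) If $\lambda$ is restricted to a non-random set of $N$ values, then inequality (6) holds throughout that set, and inequality (7) holds with both minimizations taken over it.

(b) If $\lambda$ ranges over $[0,\infty)$, then inequality (7) holds with

$$N=1+\sup_{1/2\le u\le3/2}E\{L(u\mu+\varepsilon)\}.$$

By part (b), if the expected number of steps is polynomial in $p$, then roughness costs only a polylogarithmic remainder, however steep the path may be.

Part (a) also lets the data choose between the two methods, because the term $\|\varepsilon\|^2$ in inequality (6) is the same for both. Suppose that $C_p$ is minimized jointly over the lasso path and a Dantzig selector grid. For $\delta\ge1/p$, inequality (7) then holds relative to the best of all these fits, with probability at least $1-2\alpha$ and the larger of the two remainders.

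### 4.2. Failure on the entire path

**Theorem 4.** For infinitely many $n$ there is a model (1), with unit length columns, $p\le n^2$ and $\|\mu\|\le\sigma e^{Cn}$, in which the Dantzig selector satisfies

$$\min_{\lambda\ge0}H(\lambda)\le\frac{C\sigma^2n}{\log n}\qquad\text{and}\qquad H(\hat\lambda)\ge\frac{\sigma^2n}{32}$$

with probability at least 0.9. Here $\hat\lambda$ minimizes $C_p$ over the entire path.

On this event the best loss per observation tends to 0, whereas the selected loss does not. So theorem 2 fails for the Dantzig selector, even if $1+\delta$ is replaced by an arbitrary constant. The path in the example runs through every sign vector in a large set of pure noise coordinates while using few variables, and $C_p$ is misled by the sign vector that matches the noise. The zigzag that drives the construction is borrowed from the deformed products of linear programming (Amenta and Ziegler, 1999).

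## 5. Discussion

At a fixed $\lambda$ the two methods obey the same identity, and $C_p$ satisfies the same error bound for both. They separate when the whole path is searched. The lasso fit moves too slowly for that search to exploit the noise, whereas the Dantzig selector fit need not.

Our results concern Gaussian errors and in-sample prediction loss, and they make no claim about recovery of the true support. The design in theorem 4 is extreme, with nearly collinear columns and a very strong signal. We do not know whether a comparable failure can occur on well-conditioned designs.

## Appendix A: Proofs of lemma 1 and theorem 1

In all the appendices we take $\sigma=1$ and write $\hat\mu=X\hat\beta$ and $r=Y-\hat\mu$.

### A.1. Proof of lemma 1

Let $D(b;w)$ be the directional derivative of $\|\cdot\|_1$ at $b$ along $w$. It depends on $b$ only through $s$. By convexity and piecewise linearity, a feasible $b$ is the Dantzig selector estimate if and only if no feasible direction $w$ makes $(D(b;w),w_1,\ldots,w_p)$ lexicographically negative. The feasible directions are determined by $a$ when $\lambda>0$, and they form $\ker X$ when $\lambda=0$.

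A vector $b$ solves the lasso problem if and only if $a_j=s_j$ whenever $s_j\ne0$. The solutions are then the vectors of least $L_1$-norm with the same fit. The same test, applied to $w\in\ker X$, therefore identifies the lexicographically smallest solution.

If the selected columns were dependent, a small change in $b$ would preserve both the response and the pattern. This contradicts uniqueness of the estimate.

Finally, the value of a linear program is continuous in its right-hand side on the set where it is finite. Applying this successively to $\|b\|_1,b_1,\ldots,b_p$ gives continuity for the Dantzig selector. For the lasso the same argument applies with the constraint $Xb=\hat\mu(\lambda)$. Here $\hat\mu(\lambda)$ is continuous because $r$ is the projection of $Y$ onto $\{r:\|X^{\mathrm T}r\|_\infty\le\lambda\}$.

### A.2. Proof of theorem 1

Let $\mathcal R$ and $\mathcal M$ be Borel subsets of complementary affine subspaces of dimensions $n-j$ and $j$. Each $y\in\mathcal R+\mathcal M$ has a unique decomposition $y=r+m$. The affine map $r+m\mapsto r+(1+t)m$ has determinant $(1+t)^j$, and

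$$r+(1+t)m-(1+t)\mu=\varepsilon+t(m-\mu).$$

A change of variables therefore gives

$$E\left[\mathbf 1_{\{Y\in\mathcal R+\mathcal M\}}(1+t)^je^{-t\varepsilon^{\mathrm T}(m-\mu)-t^2\|m-\mu\|^2/2}\right]=\Pr\{(1+t)\mu+\varepsilon\in\mathcal R+(1+t)\mathcal M\}. \tag{8}$$

Let $F_a$ be the relatively open face of $\{r:\|X^{\mathrm T}r\|_\infty\le1\}$ that is labelled by $a$, and let $\mathcal M_s=\{Xb:\operatorname{sgn}(b)=s\}$. By lemma 1, the cells $\lambda F_a+\mathcal M_s$ for the patterns that occur form a partition of $\mathbb R^n$. For $\lambda=0$, replace $\lambda F_a$ by $\ker X^{\mathrm T}$.

The estimate is unique, so the decomposition within a cell is unique. Hence the direction spaces of $F_a$ and $\mathcal M_s$ are independent, and they are complementary if the cell has positive measure. Also $\dim\mathcal M_s=k$ and $(1+t)\mathcal M_s=\mathcal M_s$. When equation (8) is summed over these cells, the right-hand sides add to 1. This proves theorem 1.

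Since $\hat\mu$ has finitely many affine pieces, it grows at most linearly in $Y$. This justifies differentiation at $t=0$.

### A.3. From model size to loss

The vector $\hat\mu-\mu$ lies in the span of $\mu$ and $k$ columns. A $\chi^2$ tail bound and a union bound over sets of columns show that, for $x\ge1$, with probability at least $1-e^{-x}$,

$$q(\lambda)^2\le CH(\lambda)\{k(\lambda)\log p+x\}\qquad\text{for all }\lambda. \tag{9}$$

**Lemma 2.** Suppose that inequality (9) holds and that $|k-q|\le\tau(k+H)+w$, where $\tau\le\frac12$ and $w\ge x$. Then

$$k\le C(H\log p+w),\qquad |k-q|\le C(\tau H\log p+w).$$

*Proof.* We have $k\le2|q|+H+2w$, and inequality (9) gives $2|q|\le k/2+C(H\log p+x)$. This proves the first bound. Substituting it in the hypothesis gives the second. ∎

Note also that inequality (7) follows whenever inequality (6) holds at $\hat\lambda$ and at a minimizer of $H$. Indeed, we then have $(1-\delta/3)H(\hat\lambda)\le(1+\delta/3)\min H+2\Delta/3$, with $\delta\le1$.

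## Appendix B: Proof of theorem 2

The quantities $k$, $q$ and $H$ depend on $Y$ only through its projection onto the column space. We may therefore assume that $X$ has rank $n\le p$. Put $Z(\lambda)=k(\lambda)-q(\lambda)$. By equation (4) we must show that $|Z|\le(\delta H+\Delta)/6$ for all $\lambda$.

We use five events, each of which fails with probability at most $\alpha/5$. The first is inequality (9) with $x=2\ell$. The second is

$$\|\varepsilon\|\le E_0=p^{1/2}+\{2\log(5/\alpha)\}^{1/2}.$$

If $\|r(\lambda)\|>20pE_0$, then $H^{1/2}\ge19pE_0$ and

$$|Z|\le p+E_0H^{1/2}\le 2H/(19p)\le\delta H/6.$$

It remains to treat those $\lambda$ with $\|r(\lambda)\|\le20pE_0$, which we call *relevant*. For a large absolute constant $A$, set

$$\xi_i=A\ell2^i,\qquad\rho_i=e^{-\xi_i},\qquad i=0,1,\ldots.$$

### B.1. Grids

**Lemma 3.** There are non-random sets $G_i$ with $\log|G_i|\le C\xi_i$ that have the following property. If $\|\varepsilon\|\le E_0$, then for every relevant $\lambda$ there is $\lambda_i\in G_i$ with $\|\hat\mu(\lambda)-\hat\mu(\lambda_i)\|\le\rho_i$.

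*Proof.* Let $0<\lambda'<\lambda$, with residuals $r'$ and $r$. The optimality conditions give $(r/\lambda-r'/\lambda')^{\mathrm T}(r'-r)\ge0$, which rearranges to

$$\|r-r'\|^2\le\frac{\lambda-\lambda'}{\lambda+\lambda'}\,(\|r\|^2-\|r'\|^2).$$

Hence $\|r'\|\le\|r\|$ and

$$\|r-r'\|\le2\,\frac{\lambda-\lambda'}{\lambda+\lambda'}\,\|r\|\le\|r\|\log(\lambda/\lambda'). \tag{10}$$

Write $\rho=\rho_i$ and $B=\|\mu\|+E_0$. Let $\theta_1\ge\ldots\ge\theta_n>0$ be the singular values of $X$, and let $\Pi_j$ project onto the first $j$ left singular vectors. Consider the intervals

$$\big[\rho\theta_j/(4p^{1/2}),\ 2B^2\theta_j/\rho\big],\qquad 1\le j\le n.$$

Suppose that $\lambda$ lies in none of them and that exactly $j$ of them lie to its right. Since $\lambda\|\hat\beta\|_1\le B^2/2$,

$$\|\Pi_jr\|\le\lambda p^{1/2}/\theta_j\le\rho/4,\qquad\|(I-\Pi_j)\hat\mu\|\le\theta_{j+1}\|\hat\beta\|_1\le\rho/4.$$

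The first norm is 0 when $j=0$, and the second is 0 when $j=n$. Thus $\|\hat\mu-\Pi_jY\|\le\rho/2$, and one grid point suffices for each of the at most $n+1$ gaps.

Within each interval use a geometric grid that starts at the left end and has logarithmic spacing $\rho/(20pE_0)$. By inequality (10) this suffices for relevant $\lambda$. The total number of points is at most

$$2n+1+20npE_0\,\rho^{-1}\log(8B^2p^{1/2}/\rho^2),$$

and its logarithm is at most $C\xi_i$. ∎

### B.2. Close fits have close model spaces

Let $P_\lambda$ be the orthogonal projection onto the span of the selected columns, and let $\|\cdot\|_{\mathrm F}$ be the Frobenius norm.

**Lemma 4.** With probability at least $1-\alpha/5$, the following holds for all $i\ge0$ and all $\lambda,\lambda'\ge0$. If $\|\hat\mu(\lambda)-\hat\mu(\lambda')\|\le2\rho_i$, then

$$k(\lambda')\le2k(\lambda)+5,\qquad|k(\lambda)-k(\lambda')|\le\|P_\lambda-P_{\lambda'}\|_{\mathrm F}^2\le2^{-i}k(\lambda)+5.$$

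*Proof.* The optimality conditions give

$$\hat\mu(\lambda)=P_\lambda Y-\lambda d,\qquad d=X_{\mathcal B}(X_{\mathcal B}^{\mathrm T}X_{\mathcal B})^{-1}s_{\mathcal B}, \tag{11}$$

where $P_\lambda$ and $d$ depend only on $s$. Fix $i$ and two sign vectors, each supported on linearly independent columns. Denote their sizes by $k$ and $k'$, and the associated objects by $P,d$ and $P',d'$. Put $K=k+k'$ and $j=\lceil2^{-i}K/8\rceil+1$.

Call this pair *bad* if $P-P'$ has at least $j+2$ eigenvalues of modulus at least $\rho_i^{1/2}$. For a bad pair, the span of the corresponding eigenvectors contains a $j$-dimensional subspace $W$ that is orthogonal to $d$ and $d'$. The projection of $(P-P')Y$ onto $W$ is Gaussian with covariance at least $\rho_iI_j$.

If the two sign vectors occur anywhere on the path with fits within $2\rho_i$ of each other, then by equation (11) this projection has norm at most $2\rho_i$. Bounding the Gaussian density shows that the probability of this is at most $(2\rho_i^{1/2})^j\le e^{-\xi_ij/4}$. There are at most $(4p)^K$ pairs of total size $K$. So the probability that some bad pair occurs in this way is at most

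$$\sum_{i\ge0}\sum_{K\ge0}(4p)^K\exp(-A\ell K/32-\xi_i/4)\le\alpha/5,$$

provided that $A$ is sufficiently large.

The eigenvalues of $P-P'$ lie in $[-1,1]$. Hence, for a pair that is not bad,

$$\|P-P'\|_{\mathrm F}^2\le j+1+p\rho_i\le2^{-i}K/8+4.$$

Also $\|P-P'\|_{\mathrm F}^2=k+k'-2\operatorname{tr}(PP')\ge|k-k'|$. Together these give $k'\le2k+5$. Substituting $K\le3k+5$ completes the proof. ∎

### B.3. Increments

Bellec and Zhang (2021) applied a second-moment form of Stein's formula to the difference of two estimators. We need an exponential counterpart.

**Lemma 5.** Fix $\lambda$, $\lambda'$ and $0<\tau\le\frac14$, and put $f=\hat\mu(\lambda)-\hat\mu(\lambda')$. With probability at least $1-2e^{-x}$,

$$|Z(\lambda)-Z(\lambda')|\le\tau\big(\|P_\lambda-P_{\lambda'}\|_{\mathrm F}^2+\|f\|^2\big)+x/\tau.$$

*Proof.* Each fit is 1-Lipschitz in the response, being the identity minus a projection onto a convex set. So $y\mapsto y+tf(y)$ is injective for $t=\pm\tau$. By equation (11) this map is piecewise affine with derivative $I+tQ$, where $Q=P_\lambda-P_{\lambda'}$. A change of variables gives

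$$E\big\{\det(I+tQ)\exp(-t\varepsilon^{\mathrm T}f-t^2\|f\|^2/2)\big\}\le1.$$

Now $\log\det(I+tQ)\ge t\operatorname{tr}(Q)-t^2\|Q\|_{\mathrm F}^2$, and $\operatorname{tr}(Q)-\varepsilon^{\mathrm T}f=Z(\lambda)-Z(\lambda')$. Markov's inequality gives the result. ∎

### B.4. Chaining

Fix an integer $J\ge1$ and put $t=2^{-J}/4$. The third event is that of lemma 4. The fourth is that inequality (5) holds at every point of $G_0$, with $\tau=t$ and $x=C\xi_0$. The fifth is that, for $1\le i\le J$, the bound of lemma 5 holds for every pair in $G_i\times G_{i-1}$, with $\tau=2^it$ and $x=C\xi_i$. By lemma 3 and union bounds, these last two events have the required probability.

Take a relevant $\lambda$, write $k=k(\lambda)$ and $H=H(\lambda)$, and let $\lambda_0,\ldots,\lambda_J$ be as in lemma 3. Lemma 4 gives $k(\lambda_i)\le2k+5$. Also $H(\lambda_0)\le2H+2$, so

$$|Z(\lambda_0)|\le C\{t(k+H)+\ell/t\}.$$

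The fits at $\lambda_i$ and $\lambda_{i-1}$ are within $2\rho_{i-1}$ of each other. Lemmas 4 and 5 therefore give

$$|Z(\lambda_i)-Z(\lambda_{i-1})|\le C2^it\,(2^{-i}k+1)+\frac{C\xi_i}{2^it}\le C(tk+\ell/t).$$

For the last link, lemma 4 alone gives

$$|Z(\lambda)-Z(\lambda_J)|\le2^{-J}k+5+E_0\rho_J\le4tk+6.$$

Adding these bounds, we obtain, for an absolute constant $C_1$,

$$|Z(\lambda)|\le C_1(J+2)\{2^{-J}(k+H)+2^J\ell\}.$$

Choose the smallest $J\ge1$ for which $C_1(J+2)2^{-J}\le c\delta/\log p$. Then

$$2^J\le C(J+2)\delta^{-1}\log p,\qquad J+2\le C\log(2\delta^{-1}\log p).$$

For sufficiently small $c$, lemma 2 yields $|Z(\lambda)|\le(\delta H+\Delta)/6$. This proves theorem 2.

## Appendix C: Proofs of the corollaries and proposition 1

### C.1. Proof of corollary 1

Take $\alpha=p^{-2}$ in theorem 2, so that $\ell\le C\log p$. The statement in probability follows because $\delta$ is arbitrary.

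Let $\Pi$ project onto the column space. From $C_p(\hat\lambda)\le C_p(0)$ we obtain $\|\Pi r(\hat\lambda)\|^2\le2p$, and so $H(\hat\lambda)\le2\|\Pi\varepsilon\|^2+4p$. By the Cauchy–Schwarz inequality, the exceptional event contributes at most $Cp\alpha^{1/2}=C$ to $E\{H(\hat\lambda)\}$.

### C.2. Proof of corollary 2

Here $n$ is the original sample size. The score minus $\|\varepsilon\|^2$ equals

$$\frac{H+2(k-q)+(\|\varepsilon\|^2/n-1)(2k-k^2/n)-k^2/n}{(1-k/n)^2}.$$

On the five events of Appendix B we have $|k-q|\le(\delta H+\Delta)/6$, and lemma 2 gives $k\le C(H\log p+\Delta)$. Hence $k^2/n\le C\delta(H+\Delta)$ on $\Lambda_\delta$.

With probability at least $1-\alpha$, $\big|\|\varepsilon\|^2/n-1\big|\le C\{(\ell/n)^{1/2}+\ell/n\}$. The third term in the numerator is then at most $C(k^2/n+\ell)$ in modulus. Thus, throughout $\Lambda_\delta$, the numerator is within $C(\delta H+\Delta)$ of $H$ and the denominator lies in $[1-2\delta,1]$. Comparing the score at $\tilde\lambda$ with the score at a minimizer of $H$ over $\Lambda_\delta$ gives the result.

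### C.3. Proof of proposition 1

Let $e_1>\ldots>e_p$ be the ordered $|\varepsilon_i|$, let $e_{p+1}=0$ and put $T(u)=-\log\Pr(|\varepsilon_1|>u)$. By Rényi's representation, the variables $i\{T(e_i)-T(e_{i+1})\}$ are independent standard exponentials. Denote their partial sums by $S_k$.

Among fits of size $k$, $C_p$ is smallest at $\lambda=e_{k+1}$, where it equals $\|\varepsilon\|^2+2k-\sum_{i\le k}i(e_i^2-e_{i+1}^2)$. Since $u\le T'(u)\le u+1/u$,

$$2(k-S_k)\le C_p(e_{k+1})-\|\varepsilon\|^2\le2\{k-S_k/(1+e_{k+1}^{-2})\}. \tag{12}$$

Put $K=\lceil c_0\log^3p\rceil$. The gamma distribution satisfies $\Pr\{S_K\ge K(1+u)\}\ge ce^{-CKu^2}$ for $0\le u\le1$. So, for small $c_0$ and large $p$, we have $S_K\ge K(1+3/\log p)$ with probability at least $p^{-1/2}$.

By binomial and gamma tail bounds, the following also hold outside an event of probability $C/p$:

(a) $e_{K+1}^2\ge\log p$;

(b) $S_k-k\le C\{(k\log p)^{1/2}+\log p\}$ for all $k$;

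(c) inequality (9) with $x=\log p$.

On the intersection of these events, the upper bound in expression (12) gives $C_p(\hat\lambda)-\|\varepsilon\|^2\le-2K/\log p$. The lower bound and (b) then force $k(\hat\lambda)\ge c\log^3p$. By equation (4), $q(\hat\lambda)\ge k(\hat\lambda)$. So (c) gives $H(\hat\lambda)\ge c\log^2p$. The intersection has probability at least $p^{-1/2}-C/p>1/p$.

## Appendix D: Proof of theorem 3

Put $\tau=c\delta/\log p$. Part (a) follows from inequality (5), a union bound and Appendix A.3.

For part (b) we construct a list of candidates that almost surely contains every fit that minimizes $C_p$ or $H$. The first two candidates are $\hat\beta(0)$ and the zero vector. Both satisfy the identity of theorem 1, the latter trivially. The zero vector accounts for all patterns with $a=0$.

Now take a pattern $\omega=(a,s)$ that occurs, with $a\ne0$, and put $\mathcal R_a=\bigcup_{\lambda>0}\lambda F_a$. By lemma 1, the path for $y$ displays $\omega$ if and only if $y\in\mathcal D_\omega=\mathcal R_a+\mathcal M_s$. In particular,

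$$\sum_\omega\mathbf 1_{\{y\in\mathcal D_\omega\}}\le2L(y)+1. \tag{13}$$

Discard the patterns for which $\mathcal D_\omega$ is a null set. For the others, the spans of $\mathcal R_a$ and $\mathcal M_s$ sum to $\mathbb R^n$. Their intersection has dimension at most 1, because the direction spaces of $F_a$ and $\mathcal M_s$ are independent. There are two cases.

*Case 1: the intersection is $\{0\}$.* The pattern occurs at a single $\lambda$. We take that fit as a candidate, and equation (8) applies to $(\mathcal R_a,\mathcal M_s)$ with $j=k$.

*Case 2: the intersection is spanned by a vector $d\ne0$.* The pattern occupies an open interval of values of $\lambda$. On it $k$ is constant and the fit moves parallel to $d$ with non-zero velocity. A minimizer of $C_p$ in this interval satisfies $d^{\mathrm T}r=0$, and a minimizer of $H$ satisfies $d^{\mathrm T}(\hat\mu-\mu)=0$. We take these two stationary points as candidates when they exist. Equation (8) applies to the first with $(\mathcal R_a\cap d^\perp,\mathcal M_s)$ and $j=k$. It applies to the second with $(\mathcal R_a,\mathcal M_s\cap(\mu+d^\perp))$ and $j=k-1$.

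In each case, the set on the right-hand side of equation (8) is contained in $\mathcal D_\omega$. Summing and using inequality (13), we find that, for $t=\pm\tau$,

$$E\Big\{\sum_{\text{candidates}}(1+t)^ke^{-tq-t^2H/2}\Big\}\le CN.$$

By Markov's inequality, with probability at least $1-\alpha/2$, inequality (5) holds for all candidates with $x=\log(CN/\alpha)$. Appendix A.3 completes the proof.

## Appendix E: Proof of theorem 4

### E.1. The design

For a large integer $m$, put $d=2^m$, $M=2d+1$ and $n=dm+2d+2$. Call the first $2d+2$ coordinates *main*, and denote their unit vectors by $u_0,\ldots,u_d,v_0,\ldots,v_d$. Divide the other coordinates into $d$ blocks of size $m$. Let $g_{l,0}=0$, and let $g_{l,1},\ldots,g_{l,d}$ list the vectors with entries $\pm1$ in block $l$ and 0 elsewhere.

Put $\kappa=1/(10M)$ and $\Omega=e^{C_0n}$, where $C_0$ is a large constant. Let $\eta_l=\kappa^l\Omega^{-1/2}$ for $1\le l\le d$, and let $\eta_{d+1}=0$ and $v_{d+1}=0$. Define

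$$z_{0,i}=u_0+i(\Omega^{-1}v_0-\eta_1v_1),\qquad i=0,1,$$

$$z_{l,i}=u_l+\eta_l\frac iM\,v_l-\eta_{l+1}(i\bmod2)\,v_{l+1}+\Omega^{-1}g_{l,\lfloor i/2\rfloor},\qquad1\le l\le d,\quad0\le i\le M.$$

The columns of $X$ are the vectors $z_{l,i}/\|z_{l,i}\|$ and $v_0,\ldots,v_d$. Thus $p=2d^2+3d+3\le n^2$, and each $u_l=z_{l,0}$ is a column. Take

$$\mu=\Omega\sum_{l=0}^du_l+4v_0.$$

Both $M^d$ and $\kappa^{-d}$ are $e^{O(n)}$. We call a quantity *negligible* if it is $O(e^{Cn}\Omega^{-1/2})$ with $C$ independent of $C_0$. Increasing $C_0$ makes such quantities smaller than $e^{-C'n}$ for any given $C'$.

We work on the event on which

(a) $|v_0^{\mathrm T}\varepsilon|\le2$ and $\|\varepsilon\|^2\le2n$,

(b) the main part of $\varepsilon$ has squared norm at most $4d$ and

(c) the block part of $\varepsilon$ has $L_1$-norm at least $0.78dm$.

Its probability tends to $\Pr(|\varepsilon_1|\le2)>0.95$ as $m\to\infty$.

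**Lemma 6.** On this event, let $j_0=0$ and let $j_1,\ldots,j_d\in\{0,\ldots,d\}$ be arbitrary. There is $\lambda\in[1,6]$ at which the Dantzig selector is supported on the set $\mathcal B$ of $2d+2$ columns that correspond to the pairs $(z_{l,2j_l},z_{l,2j_l+1})$, $0\le l\le d$.

We first deduce theorem 4. At such a $\lambda$ every main coordinate of $r$ lies in $[-6,6]$, because the $u_l$ and $v_l$ are columns. The fit in block $l$ is $(u_l^{\mathrm T}\hat\mu/\Omega)\,g_{l,j_l}$, which differs negligibly from $g_{l,j_l}$.

Taking all $j_l=0$ gives $H(\lambda)\le Cd\le Cn/\log n$. Taking $g_{l,j_l}$ to be the sign vector of the noise in block $l$ gives, for large $m$,

$$C_p(\lambda)-\|\varepsilon\|^2\le38(2d+2)+dm-1.56\,dm+1\le-n/2.$$

On the other hand, $C_p(\hat\lambda)-\|\varepsilon\|^2\ge-2q(\hat\lambda)\ge-2\{2nH(\hat\lambda)\}^{1/2}$. Therefore $H(\hat\lambda)\ge n/32$.

### E.2. Proof of lemma 6

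*Step 1: coordinates.* Consider the combination $\sum_l\{(w_l-o_l)z_{l,2j_l}+o_lz_{l,2j_l+1}\}$. Its main coordinates are

$$w_l\ \text{ along }u_l,\qquad \frac{o_0}{\Omega}\ \text{ along }v_0,\qquad\eta_l\Big(\frac{2j_lw_l+o_l}{M}-o_{l-1}\Big)\ \text{ along }v_l\quad(l\ge1). \tag{14}$$

This is a linear bijection between the coefficients and the main coordinates. So there is a unique vector $\nu^\circ$, supported on the main coordinates, such that $z^{\mathrm T}\nu^\circ=\|z\|$ for all $2d+2$ chosen vectors $z$.

*Step 2: an approximate dual certificate.* For $l\ge1$,

$$\|z_{l,i}\|=1+\frac{\eta_l^2i^2}{2M^2}+\frac{\eta_{l+1}^2}{2}(i\bmod2)+O(m\Omega^{-2}).$$

Write $v_l^{\mathrm T}\nu^\circ=\eta_l\pi_l$ for $1\le l\le d$, and put $\pi_{d+1}=0$. Subtracting the two equations for pair $l$ gives

$$\frac{\eta_l^2\pi_l}{M}=\frac{\eta_l^2(4j_l+1)}{2M^2}+\eta_{l+1}^2\big(\pi_{l+1}+\tfrac12\big)+O(m\Omega^{-2}).$$

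By downward induction, $0<\pi_l<2$. Pair 0 gives

$$v_0^{\mathrm T}\nu^\circ=\kappa^2\big(\pi_1+\tfrac12\big)+O(\Omega^{-1})\in\big[\kappa^2/3,\tfrac12\big].$$

Also $u_l^{\mathrm T}\nu^\circ=1+O(\Omega^{-1})$ for every $l$.

Fix $l\ge1$. The slack $\|z_{l,i}\|-z_{l,i}^{\mathrm T}\nu^\circ$ vanishes on the chosen pair. Up to $O(m\Omega^{-2})$, it is an affine function of $i$ plus

$$\frac{\eta_l^2i^2}{2M^2}+\eta_{l+1}^2\big(\pi_{l+1}+\tfrac12\big)(i\bmod2).$$

Suppose that $i$ is at distance $t\ge1$ from the pair. Then $i^2$ exceeds its linear interpolant through the pair by $t(t+1)$, and $i\bmod2$ differs from its interpolant by at most $t+1$. Hence

$$\|z_{l,i}\|-z_{l,i}^{\mathrm T}\nu^\circ\ge\frac{\eta_l^2\,t(t+1)}{2M^2}-\frac52\eta_{l+1}^2(t+1)-O(mM\Omega^{-2})\ge\frac{\eta_l^2}{2M^2}. \tag{15}$$

*Step 3: a primal solution.* Put $s_d=\frac12$ and $s_{l-1}=(2j_l+s_l)/M$. All the $s_l$ and $1-s_l$ are at least $M^{-d}/2$. Take $\lambda=v_0^{\mathrm T}Y-s_0$, which lies in $[1,6]$.

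Consider the auxiliary problem of minimizing $\sum_jb_j$ over vectors $b$ that are supported on $\mathcal B$ and satisfy the constraint in problem (3), with no restriction on signs. Since $\sum_jb_j=(Xb)^{\mathrm T}\nu^\circ$, this amounts to maximizing $r^{\mathrm T}\nu^\circ$. By step 1 we may use the main coordinates of $r$ as the variables.

Feasibility requires these coordinates to lie in $[-\lambda,\lambda]$. Whenever they do, $\|r\|=O(n^{1/2})$ and

$$z_{l,i}^{\mathrm T}r/\|z_{l,i}\|=u_l^{\mathrm T}r+O(\Omega^{-1/2}).$$

The auxiliary problem is therefore feasible and bounded. From any feasible point we can raise $v_0^{\mathrm T}r$ to $\lambda$ and then restore feasibility by shrinking each $u_l^{\mathrm T}r$ by $O(\Omega^{-1/2})$. So at an optimum

$$\kappa^2(\lambda-v_0^{\mathrm T}r)\le Cd\,\Omega^{-1/2}.$$

It follows that $o_0/\Omega-s_0$ is negligible, as is each $w_l/\Omega-1$. Solving expression (14) recursively shows that every $o_l/\Omega-s_l$ is negligible. For large $C_0$, all $2d+2$ coefficients of the optimum are therefore positive.

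*Step 4: an exact certificate.* By linear programming duality there is $\gamma\in\mathbb R^p$ with $\gamma^{\mathrm T}X^{\mathrm T}r=\lambda\|\gamma\|_1$ such that $\nu=X\gamma$ satisfies $x_j^{\mathrm T}\nu=1$ for $j\in\mathcal B$. The block part $\nu'$ of $\nu$ has norm at most $\|\gamma\|_1m^{1/2}/\Omega$. The two members of each pair have the same block part, so uniqueness of $\nu^\circ$ gives

$$\nu=\nu^\circ+\nu'-\Omega^{-1}\sum_{l=1}^d(g_{l,j_l}^{\mathrm T}\nu')\,u_l.$$

Since $\lambda\ge1$, we have $\|\gamma\|_1\le\nu^{\mathrm T}r\le Cn+\|\gamma\|_1/2$, and hence $\|\gamma\|_1\le Cn$. Consequently,

$$z_{l,i}^{\mathrm T}(\nu-\nu^\circ)=O(nm\Omega^{-2}),\qquad v_l^{\mathrm T}\nu=v_l^{\mathrm T}\nu^\circ.$$

For large $C_0$ the first quantity is smaller than the slack in inequality (15). Together with step 2, this shows that $|x_j^{\mathrm T}\nu|<1$ for every $j\notin\mathcal B$.

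Every $b$ that is feasible for problem (3) now satisfies

$$\|b\|_1\ge\nu^{\mathrm T}Xb\ge\nu^{\mathrm T}Y-\lambda\|\gamma\|_1.$$

The auxiliary optimum attains equality in both places, because its coefficients are positive. Every solution of problem (3) must then attain equality as well, which forces its support to lie in $\mathcal B$. ∎
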